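\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Dv}{{\bf D}}
\newcommand{\ind}{\boldsymbol 1}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\test}{\text{test}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{The Regularization Threshold for Training-Conditional Coverage\\ under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training-conditional guarantees for full conformal prediction and jackknife+ are usually derived from algorithmic stability, with ridge regression as the standard example. For $n$ training samples and penalty $\lambda$, the classical stability bounds are informative only when $\lambda\gg 1/n$. We determine how much regularization is actually needed. Let the prediction sets of kernel ridge regression be widened by any fixed factor larger than one. Then both methods have training-conditional coverage, uniformly over all kernels bounded by one and all distributions, if and only if $n^3\lambda\to\infty$. Nothing is assumed about the responses or the dimension. Covariate shift does not move this exponent: if $\lambda=n^{-\theta}$ and the likelihood ratio is bounded by $n^\beta$, the weighted methods are uniformly valid if and only if $\theta<3$ and $\beta<1$.
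\end{abstract}

\section{Introduction}

Conformal prediction turns a regression algorithm into a prediction set whose validity does not depend on the distribution of the data~\citep{vovk2005}. From training data $\Dv_n=((X_1,Y_1),\dots,(X_n,Y_n))$ and a level $\alpha$, it builds a set-valued map $\hat C_\alpha$ with
\[
\P\big(Y_\test\in\hat C_\alpha(X_\test)\big)\ge 1-\alpha .
\]
This probability averages over the training data. A user who trains once is instead exposed to the \emph{training-conditional} miscoverage rate
\[
P_e(\Dv_n;\alpha):=\P\big(Y_\test\notin\hat C_\alpha(X_\test)\,\big|\,\Dv_n\big),
\]
and wants it to be at most $\alpha+o(1)$ for most datasets.

Split conformal prediction always has this property~\citep{vovk2012}. Full conformal prediction and jackknife+~\citep{barber2021}, which do not hold out data, can fail to have it~\citep{bian2023}. The failure is not limited to artificial algorithms, as \citet{bian2023} also observed it in simulations of linear regression with dimension close to $n$. Positive results have been obtained for stable algorithms~\citep{steinberger2023,liang2023,amann2023,amann2025}.

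Our starting point is the work of \citet{px2026}, who studied the question under \emph{covariate shift}, where the test distribution $Q$ and the training distribution $P$ satisfy $dQ/dP\le B$. They assume uniform stability, a bi-Lipschitz parametrization and a bounded residual density. For ridge regression in $\mathbb R^p$ with bounded data, their theorems give, with probability $1-\delta$,
\begin{equation}
P_e(\Dv_n;\alpha)\le\alpha+O\bigg(B\sqrt{\frac{\log(1/\delta)}{n}}+\frac1\lambda\sqrt{\frac{p\log(p/\delta)}{n}}\bigg).\label{eq:px}
\end{equation}
They leave regression in a general reproducing kernel Hilbert space (RKHS) for future work. The bound~\eqref{eq:px} requires $\lambda\gg\sqrt{p/n}$ and $B\ll\sqrt n$. Any argument through the uniform stability constant, which is of order $1/(n\lambda)$ at best~\citep{bousquet2002}, requires $\lambda\gg1/n$. This leaves open where coverage really breaks down, and whether a larger shift calls for more regularization.

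We answer both questions for kernel ridge regression. The breakdown occurs at $\lambda\asymp n^{-3}$, and the exponent is the same for all shifts with $B\le n^{1-\epsilon}$. The kernel may have infinite rank, and the responses need no moments and no density. The only change to the two methods is that the residuals used for calibration are multiplied by a constant $\kappa>1$, which may be arbitrarily close to one.

For $n^{-3}\ll\lambda\ll n^{-1}$, the fit may nearly interpolate and the uniform stability bound is vacuous. We replace stability by a condition on three points: \emph{a point whose score lies between those of two others should rarely reverse their order}. This condition controls training-conditional coverage for every symmetric algorithm. Most of our work goes into verifying it for ridge regression down to the threshold.

\section{Background and Related Work}

\subsection{Kernel ridge regression}
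Let $K$ be a measurable positive semidefinite kernel on $\mathcal X$ with separable RKHS $\mathcal H$. For a finite set $S$ of data points, define
\[
\mu_S:=\operatorname*{argmin}_{\mu\in\mathcal H}\ \frac1n\sum_{i\in S}(Y_i-\mu(X_i))^2+\lambda\|\mu\|_{\mathcal H}^2,\qquad \tau:=n\lambda>0 .
\]
We identify points with their indices and write $S+k$ and $S-k$ for adding and removing a point. All fits used by one method have the same size, so normalizing by $|S|$ instead of $n$ would only multiply $\lambda$ by $(n\pm1)/n$. Define the posterior kernel
\[
K_S(x,x'):=K(x,x')-K(x,X_S)\big(K(X_S,X_S)+\tau I\big)^{-1}K(X_S,x').
\]
For distinct $j,k\notin S$, we use the following quantities, all evaluated at $S$:
\[
e_j:=Y_j-\mu_S(X_j),\quad v_j:=\tau+K_S(X_j,X_j),\quad c_{jk}:=K_S(X_j,X_k),\quad \rho_{jk}:=\frac{c_{jk}}{\sqrt{v_jv_k}},\quad r_j:=\frac{e_j}{\sqrt{v_j}}.
\]
In Gaussian process terms, $v_j$ is a predictive variance and $\rho_{jk}\in(-1,1)$ is a predictive correlation~\citep{rasmussen2006}. Neither depends on the responses.

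\subsection{Full conformal and jackknife+ under covariate shift}
The $n\ge2$ training points are i.i.d.\ from $P=P_X\times P_{Y|X}$, and the test point is drawn independently from $Q=Q_X\times P_{Y|X}$. The ratio $w=dQ_X/dP_X$ is known, and $w_i:=w(X_i)$. For numbers $t_1,\dots,t_n$, define the weighted quantile
\[
q_{\alpha,x}\{t_i\}:=\inf\Big\{t:\ \sum_{i=1}^n w_i\ind\{t_i\le t\}\ge(1-\alpha)\Big(w(x)+\sum_{i=1}^n w_i\Big)\Big\},\qquad\inf\emptyset=\infty .
\]
Let $\mu^{x,y}$ be the fit on $\Dv_n$ together with $(x,y)$. Let $\mu_{-i}$ be the fit on $\Dv_n$ without point $i$, and put $\tilde e_i:=Y_i-\mu_{-i}(X_i)$. For $\kappa\ge1$, define
\begin{align*}
\hat C^{\text{full}}_\alpha(x)&:=\big\{y:\ |y-\mu^{x,y}(x)|\le q_{\alpha,x}\{\kappa|Y_i-\mu^{x,y}(X_i)|\}\big\},\\
\hat C^{\text{J+}}_\alpha(x)&:=\big[-q_{\alpha,x}\{-\mu_{-i}(x)+\kappa|\tilde e_i|\},\ q_{\alpha,x}\{\mu_{-i}(x)+\kappa|\tilde e_i|\}\big].
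\end{align*}
For $\kappa=1$, these are the methods of \citet{tibshirani2019} and \citet{prinster2022}. Full conformal ridge regression goes back to \citet{nouretdinov2001}. Stability-based guarantees that assume no density inflate the sets additively~\citep{barber2021,liang2023,amann2025}. The factor $\kappa$ is the scale-free version of that inflation.

\subsection{Training-conditional guarantees}
Without shift, \citet{liang2023} prove training-conditional coverage for both methods when predictions change little as points are added. \citet{amann2023} and \citet{amann2025} obtain guarantees that are uniform in $\alpha$, for stable and stochastically bounded scores. In these results stability is a hypothesis. It can be checked for ridge regression when the penalty is large enough or the design follows a specific random model~\citep{steinberger2023}. \citet{gibbs2025} analyze full conformal prediction directly in a high-dimensional model. For sequential training, \citet{cheng2026} use a condition on score comparisons, which asks that the order of two random points be preserved over time. Under covariate shift, \citet{pournaderi2026} gives sharp bounds for the split method. We know of no earlier necessary and sufficient condition on $\lambda$ for distribution-free training-conditional coverage, with or without shift.

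\section{Conditional Coverage Guarantees}

\subsection{The threshold}
\begin{assumption}[Bounded kernel]\label{as:K}
$K(x,x)\le1$ for all $x\in\mathcal X$.
\end{assumption}
\begin{assumption}[Bounded likelihood ratio]\label{as:B}
$Q\ll P$ and $dQ/dP\le B$.
\end{assumption}
Let $\mathcal P(B)$ be the class of all problems $(\mathcal X,K,P,Q)$ that satisfy both assumptions. We measure undercoverage at the worst level and on average over levels:
\[
\Delta_n:=\sup_{\alpha\in(0,1)}\big(P_e(\Dv_n;\alpha)-\alpha\big)_+,\qquad \Gamma_n:=\int_0^1\big(P_e(\Dv_n;\alpha)-\alpha\big)_+^2\,d\alpha .
\]
Every statement below holds for both full conformal prediction and jackknife+.

\begin{theorem}[Coverage above the threshold]\label{thm:main}
Fix $\kappa>1$. Suppose that $\lambda=\lambda_n$ and $B=B_n$ satisfy one of the following:
\begin{itemize}
\item[\rm(R1)] $B_n$ is bounded and $n^3\lambda_n\to\infty$;
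\item[\rm(R2)] $B_n\le n^{1-\epsilon}$ and $\lambda_n\ge n^{-3+\epsilon}$ for some fixed $\epsilon\in(0,1)$.
\end{itemize}
Then $\sup_{\mathcal P(B_n)}\E\Delta_n\to0$.
\end{theorem}

\begin{theorem}[Failure at and below the threshold]\label{thm:lower}
Fix $\kappa\ge1$, $\alpha,\epsilon\in(0,1)$ and $L\ge1$. There is $p_0>0$ such that the following holds for all large $n$. If $n^3\lambda\le L$ or $B\ge n/L$, then some problem in $\mathcal P(B)$ has
\[
\P\big(P_e(\Dv_n;\alpha)\ge1-\epsilon\big)\ge p_0 .
\]
The responses can be taken standard normal and independent of the covariates. In the first case, one can take $Q=P$.
\end{theorem}

The two theorems match.

\begin{corollary}\label{cor}
Fix $\kappa>1$, and call a method uniformly valid if $\sup_{\mathcal P(B_n)}\E\Delta_n\to0$.
\begin{itemize}
\item[\rm(a)] If $B_n$ is bounded, the method is uniformly valid if and only if $n^3\lambda_n\to\infty$.
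\item[\rm(b)] If $\lambda_n=n^{-\theta}$ and $B_n=n^\beta$ with $\beta\ge0$, it is uniformly valid if and only if $\theta<3$ and $\beta<1$.
\end{itemize}
\end{corollary}
By a diagonal argument, Theorem~\ref{thm:main} remains true when $\kappa_n\downarrow1$ slowly enough.

\subsection{A three-point criterion and relative stability}
We now state the two results behind Theorem~\ref{thm:main}. A \emph{probe} is a point drawn from $Q$ independently of everything else. Let $S_i$ consist of $n-1$ independent points from $P$ and $i$ probes.

For the analysis only, give each point $j$ an independent uniform \emph{mark} $U_j\in[0,1]$. Given nonnegative scores, say that $a$ \emph{beats} $b$ if $(\kappa^{U_a}s_a,U_a)$ is lexicographically larger than $(\kappa^{U_b}s_b,U_b)$. Ties have probability zero, and $s_a>\kappa s_b$ implies that $a$ beats $b$.

Take three probes, with absolute residuals as scores, and define the \emph{swap probability} $\sigma$ as follows.
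\begin{itemize}
\item For jackknife+, rank the probes using the fit on $S_0$. Then $\sigma$ is the probability that adding the middle probe to the fit reverses the order of the other two.
\item For full conformal, rank them using the fit on $S_0$ and all three probes. Then $\sigma$ is the probability that removing the middle probe reverses the order of the other two.
\end{itemize}

\begin{theorem}[Three-point criterion]\label{thm:swap}
Under Assumption~\ref{as:B}, for every symmetric regression algorithm and every $\kappa\ge1$,
\[
\E\Gamma_n\le\frac{4B}{n}+\frac{2\sigma}{3}\qquad\text{and}\qquad\Delta_n^3\le3\Gamma_n .
\]
\end{theorem}

To bound $\sigma$, it is enough that the effect of one point on another be small compared with their own residuals. For two probes $0$ and $k$, let $\gamma_k:=\mu_{S+k}(X_0)-\mu_S(X_0)$ and
\begin{equation}
H(S):=\frac{|\gamma_k|}{|\gamma_k|+|e_0|+\min\{1,v_0/v_k\}\,|e_k|},\qquad 0/0:=0 .\label{eq:H}
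\end{equation}

\begin{theorem}[Relative stability]\label{thm:rel}
Under {\rm(R1)} or {\rm(R2)}, $\sup_{\mathcal P(B_n)}\E H(S_i)\to0$ for $i=0,1$.
\end{theorem}

\subsection{A finite-sample bound}
For $\lambda\gg B/n^2$, the criterion also gives an explicit PAC bound.

\begin{theorem}\label{thm:finite}
Under Assumptions~\ref{as:K} and~\ref{as:B}, for all $\kappa>1$ and $\delta>0$,
\[
\E\Gamma_n\le A_n:=\frac Bn\Big(4+\frac{128\,\kappa^4}{n\lambda\log^2\kappa}\Big)\qquad\text{and}\qquad\P\Big(\Delta_n>(3A_n/\delta)^{1/3}\Big)\le\delta .
\]
\end{theorem}

\section{Discussion}

\noindent{\bf Where the exponent comes from.} Without shift, Lemma~\ref{lem:corr} gives two estimates that hold for every design:
\[
|\rho_{jk}|/\sqrt{v_k}=O_P\big((n\tau)^{-1/2}\big),\qquad|\rho_{jk}|\sqrt{v_k}=O_P\big(n^{-1/2}\big)\qquad(\tau\le1).
\]
The first is useful at points with small predictive variance, and the second at points with large predictive variance. The variance cancels in their product, which gives $\rho_{jk}^2=O_P((n^3\lambda)^{-1/2})$. A Gaussian design of dimension $n-O(1)$, as in the simulations of \citet{bian2023}, shows that the resulting threshold cannot be lowered.

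Small correlations alone do not give Theorem~\ref{thm:rel}. The effect of $k$ on $0$ is $\rho_{0k}\sqrt{v_0/v_k}\,e_k$, and $v_0/v_k$ can be nearly $n^2$. We exclude such effects in two steps. An anti-concentration argument shows that they are rare at some nearby sample size. A second argument shows that their frequency changes slowly with the sample size.

\medskip
\noindent{\bf Why the shift does not change the exponent.} A squared correlation is at most the decrease in $\log v_j$ caused by one added point, and $\log v_j$ has a range of length $O(\log n)$. Within a sample of size $n$, an added point from $Q$ is hard to distinguish from an added point from $P$. The two expected decreases therefore differ by only $O(\sqrt{B/n}\,\log n)$ (Lemma~\ref{lem:shift}). Thus $B$ and $1/\lambda$ do not multiply each other, as they would in a change-of-measure bound.

\medskip
\noindent{\bf Comparison with stability-based bounds.} In the notation of Corollary~\ref{cor}(b), the bound~\eqref{eq:px} covers $\theta<1/2$ and $\beta<1/2$ in fixed dimension. The theorems of \citet{liang2023} and \citet{amann2025}, combined with uniform stability, cover at most $\theta<1$ and $\beta=0$. The full region is $\theta<3$ and $\beta<1$. For fixed $\kappa$ and $\lambda\ge1/n$, Theorem~\ref{thm:finite} gives the dimension-free rate $(B/n)^{1/2}$ in root mean square over $\alpha$, and $(B/n)^{1/3}$ uniformly in $\alpha$.

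\medskip
\noindent{\bf Limitations.} Theorem~\ref{thm:main} does not cover $\kappa=1$ and gives no rate near the threshold. For unbounded $B_n$, we determine only the exponents. Theorem~\ref{thm:finite} depends polynomially on $1/\delta$, so \eqref{eq:px} can be sharper in low dimension with a large penalty. The verification of the three-point criterion is specific to the squared loss.

\section{Conclusion}
For kernel ridge regression, slightly widened full conformal and jackknife+ sets have distribution-free training-conditional coverage exactly when $\lambda\gg n^{-3}$. This is a factor $n^2$ less regularization than the uniform stability bound asks for. The exponent is unchanged by any shift that leaves a polynomially large effective sample size $n/B$. Whether the widening can be removed, and what the threshold is for other convex losses, remain open.

\appendix
\section{Technical Lemmas}

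\subsection{Background}
Throughout, $C$ is a universal constant and $C_\delta$ depends only on $\delta$. Their values may change from line to line. Limits are taken along an arbitrary sequence of problems in $\mathcal P(B_n)$, which gives the stated uniformity.

Block matrix inversion gives the standard updates
\[
\mu_{S+k}=\mu_S+K_S(\cdot,X_k)\,e_k/v_k,\qquad K_{S+k}=K_S-K_S(\cdot,X_k)K_S(X_k,\cdot)/v_k .
\]
Writing a prime for evaluation at $S+k$, we obtain
\begin{equation}
e_j'=e_j-\frac{c_{jk}e_k}{v_k},\qquad v_j'=v_j(1-\rho_{jk}^2),\qquad c_{ij}'=c_{ij}-\frac{c_{ik}c_{kj}}{v_k},\qquad Y_k-\mu_{S+k}(X_k)=\frac{\tau e_k}{v_k},\label{eq:up}
\end{equation}
and hence
\begin{equation}
r_j'=\frac{r_j-\rho_{jk}r_k}{\sqrt{1-\rho_{jk}^2}},\qquad\rho_{ij}'=\frac{\rho_{ij}-\rho_{ik}\rho_{kj}}{\sqrt{(1-\rho_{ik}^2)(1-\rho_{jk}^2)}} .\label{eq:up2}
\end{equation}
Under Assumption~\ref{as:K}, $\tau\le v_j\le1+\tau$. Moreover, for $N$ i.i.d.\ points, symmetrization and contraction~\citep{ledoux1991,bartlett2002} give
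\begin{equation}
\E\sup_{\|f\|_{\mathcal H}\le1}\Big(\int|f|\,dP_X-\frac1N\sum_{i=1}^N|f(X_i)|\Big)\le\frac2{\sqrt N}.\label{eq:rad}
\end{equation}

\subsection{Predictive correlations}
Put
\[
\eta:=\Big(\frac{1+2/\sqrt\tau}{n-1}\Big)^{1/2},\qquad\Lambda:=1+\log(1+1/\tau).
\]
Note that $\eta\to0$ if and only if $n^3\lambda\to\infty$.

\begin{lemma}\label{lem:corr}
Let $S$ consist of $N\ge n-1$ points. Suppose that the points of $S+k$ are i.i.d.\ from $P$, and let $j$ be any point independent of them. Then
\[
{\rm(a)}\ \ \E\frac{c_{jk}^2}{v_k^2}\le\frac1{(N+1)\tau},\qquad{\rm(b)}\ \ \E\frac{\rho_{jk}^2}{v_k}\le\frac1{N\tau},\qquad{\rm(c)}\ \ \E\big[|\rho_{jk}|\sqrt{v_k}\big]\le\frac{2+\sqrt\tau}{\sqrt N},
\]
and $\E|\rho_{jk}|\le\eta$. Part {\rm(a)} remains true if further independent points are added to $S$.
\end{lemma}
\textbf{Proof:} For a set $T$ not containing $j$, let
\[
\mathbf t:=(K(X_T,X_T)+\tau I)^{-1}K(X_T,X_j),\qquad f:=K_T(X_j,\cdot)=K(X_j,\cdot)-\sum_{i\in T}t_iK(X_i,\cdot).
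\]
Then $\mu_T(X_j)=\sum_it_iY_i$, and direct expansion shows that
\begin{equation}
\|f\|_{\mathcal H}^2+\tau\|\mathbf t\|^2=K_T(X_j,X_j)\le\min\{1,v_j(T)\},\qquad f(X_i)=\tau t_i\quad(i\in T).\label{eq:energy}
\end{equation}
First take $T=S+k$. By~\eqref{eq:up}, $t_k=c_{jk}/v_k$ and $v_j(T)\le v_j(S)$. Exchangeability of the $N+1$ points and~\eqref{eq:energy} bound both $\E t_k^2$ and $\E[t_k^2/v_j(T)]$ by $1/((N+1)\tau)$. This proves (a) and (b). Extra points in $T$ do not affect the argument.

Next take $T=S$. The function $f/\sqrt{v_j}$ has norm at most one, and its absolute value at $X_k$ is $|\rho_{jk}|\sqrt{v_k}$. Its mean absolute value on $S$ is at most $\tau\|\mathbf t\|/\sqrt{Nv_j}\le\sqrt{\tau/N}$. So \eqref{eq:rad} gives (c). Finally, by the Cauchy--Schwarz inequality,
\[
(\E|\rho_{jk}|)^2\le\E\big[|\rho_{jk}|/\sqrt{v_k}\big]\,\E\big[|\rho_{jk}|\sqrt{v_k}\big]\le\eta^2.\qquad\blacksquare
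\]

\begin{lemma}\label{lem:shift}
For probes $j,k$ and every $i\ge0$, we have $\E\rho_{jk}^2(S_i)\le2\Lambda\eta+(\Lambda+i)\sqrt{B/n}$.
\end{lemma}
\textbf{Proof:} Let $\Phi$ take values in an interval of length $\ell$ and be symmetric in the $n$ points of $S_0+z$. It may also depend on other independent points. Changing the law of $z$ from $Q$ to $P$ changes $\E\Phi$ by
\begin{equation}
\big|\E[(w(X_z)-1)\Phi]\big|=\big|\E[(\bar w-1)\Phi]\big|\le\ell\sqrt{B/n}.\label{eq:tilt}
\end{equation}
Here $z\sim P$, and $\bar w$ is the average of the $n$ weights, which has mean one and variance at most $B/n$.

Applying~\eqref{eq:tilt} $i$ times, we replace $S_i$ by a sample $S$ from $P$ at a cost of $i\sqrt{B/n}$. By~\eqref{eq:up},
\[
\rho_{jk}^2\le-\log(1-\rho_{jk}^2)=\log v_j(S)-\log v_j(S+k)\le\Lambda .
\]
Applying~\eqref{eq:tilt} to $\Phi=\log v_j(S+k)$, we change the law of $k$ to $P$ at a cost of $\Lambda\sqrt{B/n}$. Considering $|\rho_{jk}|\le1/2$ and $|\rho_{jk}|>1/2$ separately gives $-\log(1-\rho_{jk}^2)\le2\Lambda|\rho_{jk}|$. Lemma~\ref{lem:corr} finishes the proof.\hfill$\blacksquare$

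\subsection{Two elementary inequalities}
\begin{lemma}\label{lem:marks}
Let $\kappa>1$ and $L_\kappa:=4\kappa^2/\log\kappa$. Fix nonnegative scores with
\[
|s_a'-s_a|+|s_b'-s_b|\le\xi\max\{s_a,s_b,s_z\}.
\]
Let $\mathcal E$ be the event, over the marks, that $a$ and $b$ are ordered differently under $s$ and $s'$. Then
\[
\P(\mathcal E,\ z\text{ is not first under }s)\le L_\kappa\xi,\qquad\P(\mathcal E,\ z\text{ is in the middle under }s)\le L_\kappa^2\xi^2 .
\]
\end{lemma}
\textbf{Proof:} Let $s^*$ be the maximum. If $s^*=0$, then $\mathcal E$ is empty. Otherwise $\mathcal E$ implies $|\kappa^{U_a}s_a-\kappa^{U_b}s_b|\le\kappa\xi s^*$. Note that $\kappa^{U}s$ has density at most $1/(s\log\kappa)$. If $z$ is not first, then $\max\{s_a,s_b\}\ge s^*/\kappa$. Integrating over the mark of the larger of these two scores gives the first bound.

For the second bound we may assume $\kappa\xi\le1/2$, since otherwise $L_\kappa\xi>1$. On the event in question, the three marked scores lie within $\kappa\xi s^*$ of each other and the largest is at least $s^*$. So each of the three scores is at least $s^*/(2\kappa)$. Given $U_z$, each of the two other marked scores falls in the required interval with probability at most $L_\kappa\xi$, independently.\hfill$\blacksquare$

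\medskip
The next lemma is the Cauchy--Schwarz argument used to bound the sensitivity of polynomial threshold functions~\citep{diakonikolas2010}. For a function $f$ on subsets of $[m]$, let $D_kf(A):=f(A\cup\{k\})-f(A\setminus\{k\})$.

\begin{lemma}\label{lem:cube}
Let $A$ be a uniform subset of $[m]$. Let $|f|\le1$ and $|G_k|\le1$, where $G_k(A)$ does not depend on whether $k\in A$. Then
\[
\sum_k\E[G_kD_kf]\le\Big(4m+\sum_{k\ne l}\E|D_lG_k\,D_kG_l|\Big)^{1/2}.
\]
\end{lemma}
\textbf{Proof:} Let $\chi_k:=2\cdot\ind\{k\in A\}-1$. The left side equals $2\E[f\sum_k\chi_kG_k]$, which is at most $2\{\E(\sum_k\chi_kG_k)^2\}^{1/2}$. For $k\ne l$, averaging over the two coordinates gives $\E[\chi_k\chi_lG_kG_l]=\frac14\E[D_lG_k\,D_kG_l]$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:swap}}
We view the comparisons as a tournament, following \citet{barber2021}. Let $u(a,b;S)$ indicate that $a$ beats $b$. The scores are the absolute residuals of $\mu_S$ for jackknife+, and of $\mu_{S+a+b}$ for full conformal. For a probe $a$, define
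\[
R_a:=\frac1n\sum_{i=1}^nw_i\,u(a,i;[n]-i),\qquad\bar w:=\frac1n\sum_{i=1}^nw_i .
\]
If $a$ is not covered at level $\alpha$, then $s_a>\kappa s_i$ for a set of training points of total weight at least $(1-\alpha)n\bar w$. Hence
\begin{equation}
Y_a\notin\hat C_\alpha(X_a)\quad\Longrightarrow\quad R_a':=\min\{1,R_a+|\bar w-1|\}\ge1-\alpha .\label{eq:miss}
\end{equation}
We claim that, for a second probe $b$,
\begin{equation}
\E R_a^2\le\frac13+\frac Bn,\qquad\E\big[R_a\,u(a,b;[n])\big]=\frac13-\frac\sigma6 .\label{eq:moments}
\end{equation}

The diagonal terms of $R_a^2$ contribute at most $B/n$. After absorbing the weights, an off-diagonal term has mean $\E[u(a,i;S+j)\,u(a,j;S+i)]$, where $a,i,j$ are probes and $S$ is a sample of size $n-2$ from $P$. Compare each pair of these probes with the third one added to $S$. At most one probe wins both of its comparisons, so the mean is at most $1/3$ by exchangeability.

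Similarly, the second expectation in~\eqref{eq:moments} equals $\E[u(a,i;S_0)\,u(a,b;S_0+i)]$ for three probes. Name them $1,2,3$ from first to last in the ranking that defines $\sigma$. We sum the product over the six assignments of the roles $a,i,b$.

For jackknife+, the first factor equals one exactly when $(a,i)$ is $(1,2)$, $(1,3)$ or $(2,3)$. The sum is therefore
\[
u(1,3;S_0+2)+u(1,2;S_0+3)+u(2,1;S_0+3)=u(1,3;S_0+2)+1 .
\]
For full conformal, the second factor equals one exactly when $(a,b)$ is one of these pairs. The sum is
\[
u(1,3;S_0)+u(1,2;S_0)+u(2,1;S_0)=u(1,3;S_0)+1 .
\]
In both cases the sum has mean $2-\sigma$, which proves~\eqref{eq:moments}.

Let $q$ be the quantile function of $R_a$ given the marked training data. Then $\int_0^12t\,q(t)\,dt$ is the conditional mean of $\max\{R_a,R_b\}$. This maximum is at least $R_au(a,b;[n])+R_bu(b,a;[n])$. So \eqref{eq:moments} gives
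\begin{equation}
\E\int_0^1(q(t)-t)^2dt=\E R_a^2-\E\max\{R_a,R_b\}+\frac13\le\frac Bn+\frac\sigma3 .\label{eq:W}
\end{equation}
Let $F'$ and $q'$ be the conditional distribution and quantile functions of $R_a'\in[0,1]$. The integrals $\int_0^1(F'(t)-t)^2dt$ and $\int_0^1(q'(t)-t)^2dt$ are equal, because each is the conditional mean of $(R_a')^2-\max\{R_a',R_b'\}+1/3$. By~\eqref{eq:miss}, $\Gamma_n$ is at most the first integral. Since $|q'(t)-t|\le|q(t)-t|+|\bar w-1|$, inequality~\eqref{eq:W} gives $\E\Gamma_n\le2(B/n+\sigma/3)+2B/n$.

Finally, $P_e(\Dv_n;\alpha)$ is nondecreasing in $\alpha$. If $P_e(\Dv_n;\alpha_0)=\alpha_0+d$ with $d>0$, then
\[
\Gamma_n\ge\int_{\alpha_0}^{\alpha_0+d}(\alpha_0+d-\alpha)^2\,d\alpha=\frac{d^3}3.\qquad\blacksquare
\]

The jackknife+ case of~\eqref{eq:moments} did not use the form of the score. It holds for all $n\ge1$ and any score $s_j(S)$ that is a function of point $j$ and a symmetric function of $S$. We use this in the next section.

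\section{Proof of Theorem~\ref{thm:rel}}
By~\eqref{eq:up}, $\gamma_k=c_{0k}e_k/v_k$. Put
\[
\omega_k:=\sqrt{\frac{\min\{v_0,v_k\}}{\max\{v_0,v_k\}}}\in[e^{-\Lambda},1],\qquad g_k:=\frac{|\rho_{0k}|}{\omega_k}=\frac{|c_{0k}|}{\min\{v_0,v_k\}} .
\]
Dividing the numerator and denominator of~\eqref{eq:H} by $\sqrt{v_0}$ gives
\begin{equation}
H(S)=\frac{|\rho_{0k}r_k|}{|\rho_{0k}r_k|+|r_0|+\omega_k|r_k|}\le g_k .\label{eq:H2}
\end{equation}

\subsection{The mean of $H$ changes slowly with the sample size}
The idea is that points of low score can be added without changing $H$, and that such points are about as frequent inside the sample as outside it. The second fact is analogous to the agreement between compression size and risk in \citet{campi2023}.

\begin{lemma}\label{lem:slow}
Let $\bar\rho_i:=\E|\rho_{0k}(S_i)|$. For every $i\ge0$,
\[
|\E H(S_{i+1})-\E H(S_i)|\le C(\bar\rho_i+B/n)^{1/4}.
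\]
\end{lemma}
\textbf{Proof:} Give each point $j\notin S+k$ the auxiliary score
\[
s_j(S):=|r_j|+|\rho_{jk}r_k| .
\]
In this proof, $u(j,z;S)$ indicates that $j$ beats $z$ for these scores, with $\kappa=2$. Let $V(S)$ be the probability that $0$ beats a new probe, given $S$, $k$ and the marked point $0$. Since there are no ties, $V(S_i)$ and $V(S_{i+1})$ are uniform on $[0,1]$.

\emph{Step 1: a point beaten by $0$ has little effect.} Take two further probes $z,z'$. Let $\varrho$ be the largest absolute correlation among $0,k,z,z'$ at $S_i$, so that $\E\varrho\le6\bar\rho_i$. Use a prime on $r$, $\rho$ and $\omega$ for evaluation at $S_i+z$. For $j\in\{0,z'\}$, \eqref{eq:up2} gives
\[
\rho_{jk}'r_k'=\frac{\rho_{jk}r_k-\rho_{jz}(\rho_{zk}r_k)-(\rho_{jk}-\rho_{jz}\rho_{zk})\rho_{kz}r_z}{(1-\rho_{jz}^2)^{1/2}(1-\rho_{kz}^2)} .
\]
If $\varrho\le1/2$, then $\omega_k'/\omega_k=1+O(\varrho^2)$, and it follows that
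\begin{align}
|r_j'-r_j|+|\rho_{jk}'r_k'-\rho_{jk}r_k|&\le C\varrho\,(s_j+s_z),\label{eq:p1}\\
\big|\omega_k'|r_k'|-\omega_k|r_k|\big|&\le C\varrho\,(\omega_k|r_k|+s_z).\label{eq:p2}
\end{align}
If $0$ beats $z$, then $s_z\le2s_0$. By~\eqref{eq:p1} and~\eqref{eq:p2}, the numerator and denominator in~\eqref{eq:H2} then change by at most $C\varrho$ times the denominator. Since $0\le H\le1$, for every value of $\varrho$ we have
\begin{equation}
u(0,z;S_i)\,|H(S_i+z)-H(S_i)|\le C\varrho .\label{eq:Hst}
\end{equation}
By~\eqref{eq:p1} and Lemma~\ref{lem:marks}, the probability that $z$ is not first among $0,z,z'$ and that adding it reverses the order of $0,z'$ is at most $C\bar\rho_i$. So the swap probability $\sigma'$ of the auxiliary score at $S_i$, defined as for jackknife+, and the function $V$ satisfy
\begin{equation}
\sigma'\le C\bar\rho_i,\qquad\E\big[u(0,z;S_i)\,|V(S_i+z)-V(S_i)|\big]\le C\bar\rho_i .\label{eq:Vst}
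\end{equation}

\emph{Step 2: the frequency of such points.} By Assumption~\ref{as:B}, $P=B^{-1}Q+(1-B^{-1})P'$ for some distribution $P'$. Generate $S_0$ from this mixture. Condition on $k$, on which points come from $P'$, and on the values of those points. The remaining points of $S_{i+1}$ are i.i.d.\ from $Q$. Their number is $N+1$, where $N-i$ is binomial with parameters $n-1$ and $1/B$. In particular, $\E[1/(N+1)]\le B/n$.

Let $R$ be the average of $u(0,z;S_{i+1}-z)$ over these $N+1$ points $z$. Apply~\eqref{eq:moments} conditionally, with the auxiliary score, sample size $N+1$ and no shift. Averaging gives $\E R^2\le1/3+B/n$ and $\E[RV(S_{i+1})]=1/3-\sigma'/6$. Since $\E V(S_{i+1})^2=1/3$,
\begin{equation}
\E\big(R-V(S_{i+1})\big)^2\le B/n+C\bar\rho_i .\label{eq:RV}
\end{equation}

\emph{Step 3: comparison of the two sample sizes.} Let $\varepsilon:=(\bar\rho_i+B/n)^{1/4}$, which we may assume is at most one. Let $\Psi:=H/\max\{V,\varepsilon\}$. At both $S_i$ and $S_{i+1}$, we have $|\E H-\E[V\Psi]|\le\P(V<\varepsilon)=\varepsilon$. Moreover,
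\begin{align*}
\E[V(S_i)\Psi(S_i)]&=\E[u(0,z;S_i)\Psi(S_i)]\\
&=\E[u(0,z;S_i)\Psi(S_i+z)]+O(\bar\rho_i/\varepsilon^2)&&\text{by \eqref{eq:Hst} and \eqref{eq:Vst}}\\
&=\E[R\,\Psi(S_{i+1})]+O(\varepsilon^2)&&\text{by exchangeability}\\
&=\E[V(S_{i+1})\Psi(S_{i+1})]+O(\varepsilon)&&\text{by \eqref{eq:RV} and }\Psi\le1/\varepsilon .
\end{align*}
This proves the lemma.\hfill$\blacksquare$

\subsection{The mean of $H$ is small at some nearby sample size}
Fix $\delta\in(0,1)$. We cover the points with $g_k\ge\delta$ by $J$ classes, chosen so that the effects on $e_0$ of points in one class nearly add up. A class is described by a function $\psi_k=\psi_k(S)\in[-1,1]$. For probes $0,k,l$ we also define an error variable $\zeta=\zeta(S)$.

\begin{itemize}
\item Under (R1), take $J=1$ and
\[
\psi_k:=\sgn(c_{0k})\min\{1,(2g_k/\delta-1)_+\},\qquad
\zeta:=\max\Big\{|\rho_{0k}|,|\rho_{0l}|,|\rho_{kl}|,\frac{|\rho_{0l}\rho_{lk}|}{\omega_k},\frac{|\rho_{0k}\rho_{kl}|}{\omega_l}\Big\}.
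\]
\item Under (R2), take $J=\lceil\Lambda+\log(1/\delta)\rceil$ and, for the class $t\in[J]$,
\[
\psi_k:=\sgn(c_{0k})\min\big\{1,\big(2-\big|t+\log|\rho_{0k}|\big|\big)_+\big\},\qquad\zeta:=\max\{|\rho_{0k}|,|\rho_{0l}|,|\rho_{kl}|\}.
\]
\end{itemize}
In both cases, $g_k\ge\delta$ implies $|\psi_k|=1$ for some class. Under (R2), this is because $|\rho_{0k}|=g_k\omega_k\ge\delta e^{-\Lambda}$.

Fix a class. Call the pair $(k,l)$ \emph{active} at $S$ if $\psi_k$ is nonzero at $S$ or $S+l$, and $\psi_l$ is nonzero at $S$ or $S+k$.

\begin{lemma}\label{lem:add}
There is $\zeta_0>0$, depending only on $\delta$, such that every active pair with $\zeta\le\zeta_0$ satisfies
\[
|\psi_k(S+l)-\psi_k(S)|\le C_\delta\zeta,\qquad|\gamma_k(S+l)-\gamma_k(S)|\le C_\delta\zeta\,\big(|\gamma_k(S)|+|\gamma_l(S)|\big),
\]
and the same bounds with $k$ and $l$ exchanged.
\end{lemma}
\textbf{Proof:} We first show that $\pi_{kl}:=\rho_{0l}\rho_{lk}/\rho_{0k}$ and $\pi_{lk}:=\rho_{0k}\rho_{kl}/\rho_{0l}$ are well defined and at most $C_\delta\zeta$ in absolute value.

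Under (R1), \eqref{eq:up} gives $g_k(S+l)\le(g_k+\zeta)/(1-\zeta^2)$. For an active pair and small $\zeta$, this forces $g_k\ge\delta/4$. Hence $|\pi_{kl}|\le\zeta/g_k\le4\zeta/\delta$, and likewise for $\pi_{lk}$.

Under (R2), let $\rho^*:=\max\{|\rho_{0k}|,|\rho_{0l}|\}$. By~\eqref{eq:up2}, each of $\rho_{0k},\rho_{0l}$ changes by at most $2\zeta\rho^*$ when the other point is added. So for an active pair, both absolute values are within $2\zeta\rho^*$ of $[e^{-t-2},e^{-t+2}]$. For small $\zeta$, they then lie in $[e^{-t-2}/2,\,2e^{-t+2}]$. Their ratio is bounded, so $|\pi_{kl}|,|\pi_{lk}|\le C\zeta$.

Now~\eqref{eq:up} gives
\[
c_{0k}(S+l)=(1-\pi_{kl})\,c_{0k},\qquad\gamma_k(S+l)=\frac{(1-\pi_{kl})(\gamma_k-\pi_{lk}\gamma_l)}{1-\rho_{kl}^2}.
\]
The second identity proves the bound for $\gamma_k$. By the first identity and~\eqref{eq:up}, adding $l$ multiplies each of $c_{0k},v_0,v_k$ by a positive factor within $C_\delta\zeta$ of one. Since $|\psi_k|$ is a Lipschitz function of $\log|c_{0k}|$, $\log v_0$ and $\log v_k$, the bound for $\psi_k$ follows.\hfill$\blacksquare$

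\begin{lemma}\label{lem:window}
Let $m\ge2$, $M:=\lceil3/\delta\rceil$ and $\nu:=\max_{0\le i\le m}\E\min\{1,\zeta(S_i)\}$. For some $i<m$,
\[
\E H(S_i)\le\delta+C_\delta\,J\,(1/m+\nu)^{1/(2M)} .
\]
\end{lemma}
\textbf{Proof:} Take probes $0,1,\dots,m$ and an independent uniform subset $A$ of $[m]$. Let $A\oplus k$ be $A$ with the membership of $k$ switched. Put
\[
F(A):=e_0(S_0\cup A),\qquad d_k(A):=F(A\oplus k)-F(A).
\]
The quantities $\psi_k(A)$, $\gamma_k(A)$ and $e_k(A)$ are evaluated at $S_0\cup(A\setminus\{k\})$, so that $D_kF=-\gamma_k$. We fix a class in Steps 1 and 2.

\emph{Step 1: members of the class rarely change the sign of $F$.} Let $f:=-\sgn F$ and $G_k:=\psi_k\sgn(e_k)$. Each of $G_k$ and $D_kf$ is zero or has the sign of $\gamma_k$. If $D_kf\ne0$, then $e_k\ne0$ and $|D_kf|\ge1$. Hence
\[
G_kD_kf\ge|\psi_k|\,\ind\{D_kf\ne0\}.
\]
Consider $D_lG_k\,D_kG_l$, and let $S=S_0\cup(A\setminus\{k,l\})$. The product vanishes unless $(k,l)$ is active at $S$. Suppose that $|r_k|\ge|r_l|$ at $S$, the other case being symmetric. Since $|\rho_{kl}|<1$, \eqref{eq:up2} shows that adding $l$ does not change the sign of $e_k$. Thus $|D_lG_k|\le|D_l\psi_k|$, and Lemma~\ref{lem:add} gives $|D_lG_k\,D_kG_l|\le C_\delta\min\{1,\zeta\}$. We apply Lemma~\ref{lem:cube} given the data, and then Jensen's inequality. For a uniform $k\in[m]$, this gives
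\begin{equation}
\P\big(|\psi_k(A)|\ge1/2,\ \sgn F(A\oplus k)\ne\sgn F(A)\big)\le C_\delta(1/m+\nu)^{1/2}.\label{eq:flip}
\end{equation}

\emph{Step 2: they rarely move $F$ a fixed fraction of the way to zero.} Call $k$ \emph{descending} at $A$ if
\[
|\psi_k(A)|=1,\qquad F(A)\ne0,\qquad d_k(A)/F(A)\le-\delta .
\]
Let $p$ be the probability of this event for a uniform $k$. Draw $k_1,\dots,k_M$ independently and uniformly from $[m]$. By Jensen's inequality, they are all descending at $A$ with probability at least $p^M$. We show that switching all of them then typically changes the sign of $F$.

Let $A_0:=A$ and $A_j:=A_{j-1}\oplus k_j$. Choose $\xi=\xi(\delta)\le1/4$ with
\[
M\xi\le1/2,\qquad M\big((1+4\xi)^M-1\big)\le1/2 .
\]
Given the indices, each $A_j$ is uniform and independent of the data. By Markov's inequality and a union bound, the following holds outside an event of probability $M^2/m+C_\delta\nu$. The indices are distinct, and for all $j<l$ the variable $\zeta$ of the pair $(k_j,k_l)$ at $S_0\cup(A_{j-1}\setminus\{k_j,k_l\})$ is so small that Lemma~\ref{lem:add} applies with $C_\delta\zeta\le\xi$ whenever the pair is active. We work on this event and suppose that all indices are descending at $A$.

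Let $d^*:=\max_j|d_{k_j}(A)|$. We claim that for all $l>j$,
\begin{equation}
|\psi_{k_l}(A_j)|\ge1-j\xi,\qquad|d_{k_l}(A_j)-d_{k_l}(A)|\le\big((1+4\xi)^j-1\big)d^* .\label{eq:ind}
\end{equation}
This is true for $j=0$. If it holds for $j-1$, then each pair $(k_j,k_l)$ is active, and Lemma~\ref{lem:add} gives the first inequality. For the second, let $D:=|d_{k_l}(A_j)-d_{k_l}(A_{j-1})|$. This is the absolute mixed second difference of $F$ in the coordinates $k_j,k_l$, which is the quantity bounded in Lemma~\ref{lem:add}. Each $|\gamma|$ in that bound exceeds the corresponding $|d(A_{j-1})|$ by at most $D$. Hence
\[
D\le\xi\big(|d_{k_j}(A_{j-1})|+|d_{k_l}(A_{j-1})|+2D\big),
\]
so $D\le4\xi(1+4\xi)^{j-1}d^*$. This proves~\eqref{eq:ind}.

By~\eqref{eq:ind}, the sum $F(A_M)-F(A)=\sum_jd_{k_j}(A_{j-1})$ differs from $\sum_jd_{k_j}(A)$ by at most $d^*/2$. All terms of the latter sum have the same sign. Therefore $F(A_M)/F(A)\le1-M\delta/2<0$. So the sign of $F$ changes at some step $j$, and $|\psi_{k_j}(A_{j-1})|\ge1/2$ at that step. Each $(A_{j-1},k_j)$ has the same law as $(A,k)$ and is independent of the data. A union bound with~\eqref{eq:flip} now gives
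\begin{equation}
p^M\le C_\delta(1/m+\nu)^{1/2}.\label{eq:p}
\end{equation}

\emph{Step 3: conclusion.} Suppose that $H(S_0\cup(A\setminus\{k\}))>\delta$. By~\eqref{eq:H2}, $g_k>\delta$, so $|\psi_k|=1$ for some class. By~\eqref{eq:H},
\[
|d_k(A)|>\delta\max\{|F(A)|,|F(A\oplus k)|\}.
\]
Thus $k$ is descending at whichever of $A$ and $A\oplus k$ has the larger $|F|$. Summing~\eqref{eq:p} over the classes gives
\[
\E H(S_0\cup(A\setminus\{k\}))\le\delta+C_\delta J(1/m+\nu)^{1/(2M)}.
\]
The left side is a weighted average of $\E H(S_i)$ over $i<m$.\hfill$\blacksquare$

\subsection{Completing the proof}
Since $\bar\rho_i\le\nu$ for $i\le m$, Lemmas~\ref{lem:slow} and~\ref{lem:window} give, for $i=0,1$,
\begin{equation}
\E H(S_i)\le\delta+C_\delta J(1/m+\nu)^{1/(2M)}+Cm(\nu+B/n)^{1/4}.\label{eq:final}
\end{equation}

Under (R1), fix $m$. Suppose first that all points are drawn from $P$. By Lemma~\ref{lem:corr}, each correlation is $O_P(\eta)$, and
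\[
\frac{|\rho_{0l}\rho_{lk}|}{\omega_k}\le|\rho_{l0}|\sqrt{v_0}\cdot\frac{|\rho_{lk}|}{\sqrt{v_k}}+\frac{|\rho_{l0}|}{\sqrt{v_0}}\cdot|\rho_{lk}|\sqrt{v_k}=O_P(\eta^2).
\]
Thus $\zeta\to0$ in probability. The actual joint law involves at most $m+3$ probes, so it has density at most $B^{m+3}$ with respect to this law. Hence $\nu\to0$. In~\eqref{eq:final}, where $J=1$, let $n\to\infty$, then $m\to\infty$, and then $\delta\to0$.

Under (R2), take $m=\lceil(\log n)^{4M}\rceil$. We have $\Lambda\le C\log n$, $J\le C_\delta\log n$, $\eta\le Cn^{-\epsilon/4}$ and $B/n\le n^{-\epsilon}$. By Lemma~\ref{lem:shift}, $\nu\le n^{-\epsilon/10}$ for large $n$. The last two terms of~\eqref{eq:final} therefore tend to zero. Letting $\delta\to0$ completes the proof.\hfill$\blacksquare$

\section{Proofs for Full Conformal and Jackknife+}

\subsection{Proof of Theorem~\ref{thm:main}}
Take probes $a,b,z$. Let $s_a,s_b,s_z$ be their scores in the ranking that defines $\sigma$. Let $s_a',s_b'$ be the scores after $z$ is added (jackknife+) or removed (full conformal). We show that
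\begin{equation}
|s_a'-s_a|\le o_P(1)\,(s_a+s_z),\label{eq:goal}
\end{equation}
where the $o_P(1)$ factor does not depend on the marks. For jackknife+, this is immediate from Theorem~\ref{thm:rel} at $S_0$.

For full conformal, evaluate all quantities at $S_0+b$, which is distributed as $S_1$. Let $x_a:=\tau e_a/v_a$ and $x_z:=\tau e_z/v_z$. Let $y_a,y_z$ be the residuals of $a,z$ after both are added. By~\eqref{eq:up}, $s_a'=|x_a|$, $s_a=|y_a|$, $s_z=|y_z|$, and
\[
y_a=\frac{x_a-\tau\gamma/v_a}{1-\rho_{az}^2},\qquad\gamma:=\frac{c_{az}e_z}{v_z}.
\]
Theorem~\ref{thm:rel} gives $\tau|\gamma|/v_a\le o_P(1)(|x_a|+|x_z|)$, and its proof shows that $\rho_{az}=o_P(1)$. The same holds with $a$ and $z$ exchanged. Hence
\[
|y_a-x_a|+|y_z-x_z|\le o_P(1)\,(|x_a|+|x_z|).
\]
This implies $|x_a|+|x_z|\le2(|y_a|+|y_z|)$ with probability tending to one, and~\eqref{eq:goal} follows.

By symmetry, \eqref{eq:goal} also holds for $b$. So Lemma~\ref{lem:marks} applies, given the data, with $\xi=o_P(1)$. Any of the three probes can be the middle one, so $\sigma\le3\E\min\{1,L_\kappa\xi\}\to0$. Since $B/n\to0$, Theorem~\ref{thm:swap} gives $\E\Delta_n\le(3\E\Gamma_n)^{1/3}\to0$.\hfill$\blacksquare$

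\subsection{Proof of Theorem~\ref{thm:finite}}
We keep the notation above. For jackknife+, \eqref{eq:up} gives $|s_a'-s_a|\le(|c_{az}|/v_z)\,s_z$, evaluated at $S_0$. For full conformal, evaluate at $S_0+b$. After $a$ is added, the posterior kernel at $(X_a,X_z)$ equals $\tau c_{az}/v_a$. Adding $z$ then gives $y_a=x_a-(c_{az}/v_a)y_z$, so $|s_a'-s_a|\le(|c_{az}|/v_a)\,s_z$.

In each case, change the law of the probe in the denominator from $Q$ to $P$, at the cost of a factor $B$. Lemma~\ref{lem:corr}(a) with $N=n-1$ bounds the second moment of the coefficient by $B/(n\tau)$. The same holds for $b$. So Lemma~\ref{lem:marks} applies with $\E\xi^2\le4B/(n\tau)$, and its second inequality gives
\[
\sigma\le3L_\kappa^2\,\E\xi^2\le\frac{192\,\kappa^4B}{n^2\lambda\log^2\kappa}.
\]
Theorem~\ref{thm:swap} and Markov's inequality complete the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}
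In both constructions, $Y\sim N(0,1)$ is independent of $X$.

\subsection{Large shift}
Let $K=0$. Let $X$ be Bernoulli with mean $L/n$ under $P$, and let $X=1$ under $Q$. Then $dQ/dP\le n/L\le B$. With probability bounded away from zero, exactly $\lceil1/\alpha\rceil$ training points have $X_i=1$, and all of them have $|Y_i|\le\epsilon/\kappa$. On this event, both prediction sets are contained in $[-\epsilon,\epsilon]$. Hence $P_e(\Dv_n;\alpha)\ge1-\epsilon$.

\subsection{Small penalty}
Let $Q=P$ and $X\sim N(0,I_d)$ with $d=n-\ell$, where $\ell\ge3$ is a constant chosen below. Use the feature map $x\,\ind\{\|x\|^2\le2n\}/\sqrt{2n}$, which satisfies Assumption~\ref{as:K}. With probability tending to one, none of the $n+1$ points is truncated. The algorithm is then linear ridge regression with unnormalized penalty $\tilde\tau:=2n^2\lambda\le2L/n$. We analyze this linear algorithm first.

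Let $\mathbf X$ be the $n\times d$ design matrix, $\mathbf Y$ the response vector and $W:=(\mathbf X^\top\mathbf X)^{-1}$. Let $\Pi$ be the projection onto the orthogonal complement of the column space of $\mathbf X$. Write $x$ for the test covariate. We use the following standard facts about Gaussian matrices~\citep{muirhead1982}:
\[
\E\tr W=\frac d{\ell-1},\qquad\Pi_{11}\sim\text{Beta}\Big(\frac\ell2,\frac d2\Big),\qquad x^\top Wx\sim\frac{\chi^2_d}{\chi^2_{\ell+1}},
\]
where the two chi-squared variables are independent. In particular, $\E[1/\Pi_{11}]=(n-2)/(\ell-2)$.

Condition on the event $\mathcal E:=\{\|\Pi\mathbf Y\|\le1\}$. Its probability is $\P(\chi^2_\ell\le1)$, which does not depend on $n$. The conditioning leaves the joint law of $\mathbf X$ and $(I-\Pi)\mathbf Y$ unchanged, and the training points remain exchangeable. The $O_P$ bounds below refer to this conditional law. They are uniform over $\ell\ge3$, $n\ge2\ell$ and $\tilde\tau\le2L/n$.

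\emph{Training residuals.} The vector of in-sample residuals is $\hat e=\tilde\Pi\mathbf Y$, where $\tilde\Pi:=\tilde\tau(\mathbf X\mathbf X^\top+\tilde\tau I)^{-1}$. The matrix $\tilde\Pi-\Pi$ is positive semidefinite and supported on the column space. Its eigenvalues are at most one, and its trace is at most $\tilde\tau\tr W$. Hence $\E[\|\hat e\|^2\mid\mathcal E]\le1+2L/(\ell-1)$. Using exchangeability, the leave-one-out formula and $\tilde\Pi_{11}\ge\Pi_{11}$, we get
\begin{equation}
\hat e_1=O_P(n^{-1/2}),\qquad\tilde e_1=\hat e_1/\tilde\Pi_{11}=O_P(\sqrt n/\ell).\label{eq:train}
\end{equation}

\emph{Test residual.} Let $\mathbf t:=\mathbf X(\mathbf X^\top\mathbf X+\tilde\tau I)^{-1}x$ and $h:=x^\top(\mathbf X^\top\mathbf X+\tilde\tau I)^{-1}x$. The singular value decomposition gives
\[
(1+\tilde\tau\tr W)^{-2}\,x^\top Wx\le\|\mathbf t\|^2\le h\le x^\top Wx .
\]
The test residual is $e=Y_\test-\mathbf t^\top\mathbf Y$. Since $\mathbf t$ lies in the column space, $e$ is $N(0,1+\|\mathbf t\|^2)$ given the covariates and $\mathcal E$. Therefore
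\begin{equation}
t_1=O_P(\ell^{-1/2}),\qquad1+h=O_P(n/\ell),\qquad1/|e|=O_P(\sqrt{\ell/n}).\label{eq:testres}
\end{equation}

\emph{Comparison.} For jackknife+, $Y_\test-\mu_{-1}(x)=e+t_1\tilde e_1$. By~\eqref{eq:train} and~\eqref{eq:testres}, $\tilde e_1/e=O_P(\ell^{-1/2})$. So with probability tending to one as $\ell\to\infty$, the residual $Y_\test-\mu_{-1}(x)$ has the sign of $e$ and exceeds $\kappa|\tilde e_1|$ in absolute value.

For full conformal, the residuals of the test point and of point $1$ in the augmented fit are $e^*:=e/(1+h)$ and $\hat e_1-t_1e^*$. By~\eqref{eq:train} and~\eqref{eq:testres}, $(\hat e_1-t_1e^*)/e^*=O_P(\ell^{-1/2})$. So $|e^*|>\kappa|\hat e_1-t_1e^*|$ with probability tending to one as $\ell\to\infty$.

Choose $\ell$ so that each comparison fails with conditional probability at most $\alpha\epsilon/8$. By exchangeability and Markov's inequality, with conditional probability at least $1-\epsilon/4$ it holds for at least $(1-\alpha/2)n$ training points. For large $n$, this number is at least $(1-\alpha)(n+1)$, so the test point is not covered. Since $\ell$ is now fixed, the truncation changes this conditional probability by $o(1)$. Thus $\E[1-P_e(\Dv_n;\alpha)\mid\mathcal E]\le\epsilon/2$ for large $n$, and Markov's inequality gives
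\[
\P\big(P_e(\Dv_n;\alpha)\ge1-\epsilon\big)\ge\tfrac12\,\P(\chi^2_\ell\le1)>0.\qquad\blacksquare
\]

\end{document}
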